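# The Price of an Anchor: Near-Optimal Downlink Bandwidth for Cross-Device Federated Learning with Similar Clients

Claude

*Autonomous unpublished manuscript*

## Abstract

DoCoFL lets a stateless client download an *anchor* $\tau$ rounds before it participates and a short *correction* when it participates. We ask how far this design can be improved by arbitrary codes and heavy local computation. We consider $\beta$-smooth non-convex losses with exact gradients, whose gradients and Hessians are within $G$ and $\delta$ of those of their average. In high dimension, and unless $G$ or $\delta$ is negligible at the target accuracy, we determine the optimal number of rounds up to polylogarithmic factors. For $\kappa=\beta/\delta$ and large $G$, an anchor followed by corrections of $b$ bits per coordinate supports the progress of about $\max\{\kappa,\,2^{b/2}\kappa^{3/4},\,2^b\}$ gradient steps. We also determine the smallest workable total download, up to a doubly logarithmic number of bits per coordinate. The lower bounds cover all protocols with hard per-client budgets. The matching protocol uses large cohorts and computationally inefficient codes.

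## 1. Introduction

In cross-device federated learning (FL), a parameter server (PS) trains a model with the help of clients that may each take part only once. Such a client has no earlier copy of the model, so everything it needs must cross the downlink. Two remedies for this bottleneck have developed largely in parallel.

The first is to download early. In DoCoFL (Dorfman et al., 2023), a client fetches an old model, the anchor, ahead of time. At its participation round it fetches only a compressed correction. For uncompressed anchors of age at most $\tau$ and corrections of relative error $\omega$, the deterministic part of DoCoFL's guarantee amounts to $O(n(1+\omega\tau))$ rounds. Here $n$ is the worst-case number of steps that gradient descent needs.

The second is to compute more locally. If the clients' Hessians differ by $\delta\ll\beta$, one round of local work can replace $\kappa=\beta/\delta$ gradient steps. Local work should also help with compression, because a client can use its own loss to repair a coarsely quantized model.

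We determine what the two remedies achieve together. A client must be told two things: where the model is, and how its own gradient differs from the global one. We show that in the worst case these costs add up.

**Contributions.** Under the conditions stated in §3, we prove the following.

- We give a lower bound on the number of rounds for every anchor–correction protocol. It allows unlimited anchors, an unlimited uplink, and a number of local queries exponential in $d/\mathrm{poly}(n)$, where $d$ is the dimension.
- We show that the total download must be about $\log_2(n/\mu)$ bits per coordinate, for an explicit $\mu\in[1,\sqrt\kappa]$. For large $G$ we have $\mu=1$, so similar Hessians and local computation save essentially nothing.
- We give a protocol that, with large cohorts, matches the first bound up to polylogarithmic factors and the second up to $O(\log\log n)$ bits per coordinate.

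## 2. Background and Related Work

We first review the closest results and then credit the techniques that we use.

### 2.1. Rounds vs. Bits

**Rounds.** Local solvers with a gradient correction benefit from Hessian similarity (Shamir et al., 2014; Karimireddy et al., 2021). Arjevani & Shamir (2015) proved convex lower bounds under this assumption. For non-convex losses with unrestricted gradient dissimilarity, Patel et al. (2022) showed that order $n/\kappa$ rounds are optimal among zero-respecting methods. These works send fresh, uncompressed models.

**Bits.** Huang et al. (2022), Gruntkowska et al. (2024) and Tyurin (2025) proved non-convex lower bounds for compressed communication, the last two with a focus on the downlink. Their hard cases fix a compressor that drops coordinates, rather than allowing arbitrary bit strings. Korhonen & Alistarh (2021) allow arbitrary messages and bound the total communication for quadratic losses.

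### 2.2. Persistent vs. Stateless Clients

**Persistent clients.** Gruntkowska et al. (2024) showed that similarity can reduce downlink traffic. Their workers keep a model estimate from round to round.

**Stateless clients.** Gradient descent at compressed iterates can stall away from a solution (Chraibi et al., 2019; Dorfman et al., 2023, Appendix A). This leaves open whether another method could do better. Later schemes refine prefetching and differential coding of the model (Yan et al., 2025; Hu et al., 2026). We know of no published lower bound relating the anchor's age to the correction's length.

### 2.3. Combining the Two Views

The results above do not say what similarity is worth when the download is both short and partly stale.

To answer this, we chain hard instances using random hidden directions and a bounded reparametrization, as in Carmon et al. (2020). Hiding a descending path inside a smooth function goes back to Vavasis (1993), and splitting an instance between two machines to Arjevani & Shamir (2015). Our protocol combines the local gradient correction of the works in §2.1 with coding against side information (Wyner & Ziv, 1976; Davies et al., 2021). The new ingredient is a hard instance made of nested moving pits that no single client can follow, together with a tilt that no single client knows.

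## 3. The Anchor–Correction Tradeoff

In this section we fix the problem, describe the class of protocols (§3.1), and state our results (§3.2).

**Preliminaries.** Let $f=\frac1N\sum_{i=1}^N f_i$ on $\mathbb R^d$. The goal is a point $w$ with $\|\nabla f(w)\|\le\varepsilon$. Throughout, $C$ denotes an absolute constant that may change between occurrences.

**Assumption 3.1.** Each $f_i$ is $\beta$-smooth, and $f(0)-\inf f\le M$.

**Assumption 3.2.** Each $\nabla f_i-\nabla f$ is bounded in norm by $G$ and is $\delta$-Lipschitz, where $0<\delta\le\beta$.

With exact gradients, these imply DoCoFL's assumptions on the losses, so our lower bounds apply to its setting. We write
$$n=\frac{\beta M}{\varepsilon^2},\qquad \kappa=\frac\beta\delta,\qquad \zeta=\frac G\varepsilon,\qquad \mu=\max\Big\{1,\frac{\sqrt\kappa}{\zeta}\Big\},$$
and assume $n\ge1$.

### 3.1. Overview

A protocol runs for $T\ge1$ rounds with $S$ participants in each. A public seed, independent of the losses, fixes all randomness, including who participates.

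**Parameter Server.** Each participant of round $t$ receives two messages, which may be tailored to it.

- The *anchor* takes one of at most $2^{b_wd}$ values. It is a function of the seed and the replies from rounds before $t-\tau$.
- The *correction* takes one of at most $2^{b_cd}$ values. It is a function of the seed and the replies from rounds before $t$.

After the last round, the PS outputs any point of $\mathbb R^d$.

**Client.** A participant remembers nothing from earlier rounds. Given the seed and its two messages, it makes up to $H$ adaptive queries for the exact value and gradient of its loss. Its reply is unrestricted.

A protocol is *successful* if, on every instance satisfying the assumptions, its output meets the goal with probability at least $1/2$.

### 3.2. Theoretical Guarantee

Define the *reach* of an anchor and the corresponding number of rounds by
$$R^\star=\max\big\{\kappa,\;2^{b_c/2}\kappa^{3/4},\;2^{b_c}\mu\big\},\qquad T^\star=\frac n\kappa+\tau\Big(1+\frac n{R^\star}\Big).$$

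**Theorem 3.3 (lower bound).** *There is an absolute constant $C_\star$ such that the following holds with $\Lambda=C_\star\log_2^6(2n)$. Suppose that $N$ is even, $n\ge\Lambda^3\kappa$, $\zeta\ge\Lambda$, and $d\ge C_\star n^5\log(2TSH)$. Then every successful protocol satisfies:*

1. $b_w+b_c>\log_2(n/\mu)-4\log_2\Lambda$.
2. *If $b_c\le\log_2(n/\mu)-4\log_2\Lambda$, then $T\ge T^\star/(4\Lambda^4)$, even when $b_w=\infty$.*

**Theorem 3.4 (upper bound).** *Suppose that $n\ge\kappa$, $\zeta\ge1$ and $H\ge\lceil\kappa\rceil+2$. Suppose also that each cohort consists either of all $N$ clients or of $S\ge C\zeta^2\log(2n)$ independent uniform samples. If $b_w\ge\log_2(n/\mu)+C$, then for every $b_c\ge0$ and every $d$ there is a successful protocol with $T\le CT^\star$.*

The condition on $b_c$ in Theorem 3.3 cannot be dropped. A correction with $\log_2(n/\mu)+C$ bits per coordinate can carry the anchor itself, and then $O(n/\kappa)$ rounds suffice.

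For $\zeta\ge\sqrt\kappa$, the three terms of $R^\star$ give three regimes.

- Up to $\frac12\log_2\kappa$ bits, the correction does not increase the reach.
- Between $\frac12\log_2\kappa$ and $\frac32\log_2\kappa$ bits, doubling the reach costs two bits. One locates the model and the other tracks the gradient difference.
- Beyond $\frac32\log_2\kappa$ bits, doubling the reach costs one bit, and the reach no longer depends on similarity.

The next two corollaries assume the hypotheses on $N,n,\zeta,d,S,H$ of both theorems. Their upper bounds take $b_w$ as in Theorem 3.4.

**Corollary 3.5.** *Let $\delta=\beta$ and $b_c\le\log_2n-4\log_2\Lambda$. Up to polylogarithmic factors, the optimal number of rounds is $n(1+2^{-b_c}\tau)+\tau$.*

Thus, without similarity, local computation cannot substantially improve DoCoFL's term $n(1+\omega\tau)$ at $\omega\approx2^{-b_c}$.

**Corollary 3.6.** *Let $\Lambda^5\le\tau\le n/\kappa$ and*
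$$b^\dagger=\log_2\tau+\tfrac12\log_2\kappa+\log_2\min\{\tau,\sqrt\kappa,\zeta\}.$$
*If $b_c\ge b^\dagger$, then $O(n/\kappa)$ rounds suffice. If $b_c\le b^\dagger-10\log_2\Lambda$, then $\Lambda n/(4\kappa)$ rounds are necessary.*

Indeed, $R^\star\ge\tau\kappa$ in the first case. In the second, $R^\star\le\tau\kappa/\Lambda^5$ and $2^{b_c}\mu\le n/\Lambda^{10}$.

*Proof Sketch of Theorem 3.3.* Set $\beta=\varepsilon=1$ and ignore logarithms. We build a *maze* whose solution lies at distance $R$ and lowers the loss by only $R$.

The maze contains a pit that travels through random waypoints as a clock coordinate advances. While it travels, the pit is visible only near a two-part code, and each client's loss reveals just one part. A client must therefore be told many codes or be told a waypoint. Nesting such pits down to radius $\sqrt\kappa$ forces $\log_2(R/\sqrt\kappa)$ bits per coordinate.

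Each client also holds a private linear tilt of size $g\le\min\{\sqrt\kappa,\zeta\}$. The average tilt displaces the solution inside the innermost pit, which forces $\log_2g$ further bits.

Finally, we chain $n/R$ mazes so that each becomes visible only after the previous one is solved. Replacing the tilt between mazes respects Hessian similarity when $g\le R/\kappa$. Each maze then requires a new anchor whenever
$$2^{b_c}\lesssim \frac R{\sqrt\kappa}\,\min\Big\{\sqrt\kappa,\ \zeta,\ \frac R\kappa\Big\}.$$
The smallest such $R\ge\kappa$ is $R^\star$. The full proof is in Appendix A. $\square$

## 4. A Matching Protocol

We again set $\beta=\varepsilon=1$. Let $\eta=\sqrt\kappa/64$. Let $\mathcal N\ni0$ be a maximal $\eta$-separated subset of $\mathbb R^d$, and let $\mathcal N'$ be a maximal $\frac1{32}$-separated subset. Starting from $w_0=0$, we repeat the following.

**Algorithm 1 (iteration $k$).**

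1. *Averaging round.* The cohort returns its gradients at $w_k$. The PS rounds their mean to the nearest $\tilde g_k\in\mathcal N'$.
2. If $\|\tilde g_k\|\ge\sqrt\kappa$, the PS lets $w_{k+1}$ be the point of $\mathcal N$ nearest to $w_k-\frac{\sqrt\kappa}2\tilde g_k/\|\tilde g_k\|$, and the iteration ends.
3. *Local round.* Otherwise, a client $i$ forms $v(x)=\nabla f_i(x)-\nabla f_i(w_k)+\tilde g_k$. From $x=w_k$ it takes $\lceil\kappa\rceil$ steps $x\leftarrow x-\frac18v(x)/\|v(x)\|$. If any visited point has $\|v(x)\|\le\frac58$, the PS outputs that point.
4. Otherwise, with $x$ the last point, $w_{k+1}$ is the point of $\mathcal N$ nearest to $x-\eta\,v(x)/\|v(x)\|$.

A local round lowers $f$ by order $\kappa$, which pays for rounding the model to precision $\sqrt\kappa$. The vector $\tilde g_k$ is sent as a short label, which the client decodes using its own gradients. Appendix B gives the encoding and proves Theorem 3.4.

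## 5. Conclusion

For smooth non-convex losses with similar Hessians in high dimension, we determined how much progress one anchor supports, up to polylogarithmic factors. Similarity can reduce the number of rounds by a factor of $\kappa$. Up to lower-order terms, it saves at most $\frac12\log_2\kappa$ bits per coordinate of the total download, and none when gradient dissimilarity is large. Appendix C lists open questions.

## A. Proof of Theorem 3.3

We prove a statement about a wider class of protocols. In a *$(J,b)$-protocol*, the rounds are split in advance into at most $J$ consecutive phases. Each participant receives an arbitrary function of the seed and the replies from earlier phases, together with one of at most $2^{bd}$ further messages.

**Theorem A.1.** *Let $\kappa\ge1$, $R\ge C_\star\kappa$, $J\ge1$ and $\Lambda\ge C_\star\log_2^6(2R)$. Let $1\le g\le\sqrt\kappa$, with $g\le R/\kappa$ if $J>1$. Suppose that*
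$$2^b\le\frac{gR}{\Lambda\sqrt\kappa},\qquad d\ge C_\star(RJ)^5\log(2TSH).$$
*Assign each client a type $i\in\{1,2\}$. For every $(J,b)$-protocol there are losses $F^1,F^2$, with mean $F$, such that:*

- *each $F^i$ is $\Lambda$-smooth, and $F(0)-\inf F\le\Lambda RJ$;*
- *$\nabla F^i-\nabla F$ is bounded by $\Lambda g$ and is $(\Lambda/\kappa)$-Lipschitz;*
- *with probability at least $3/4$, the output has $\|\nabla F\|>1$.*

*Proof of Theorem 3.3.* Give each type to half of the clients, and rescale the losses to $\frac{\Lambda\varepsilon^2}\beta F^i\big(\frac{\beta w}{\Lambda\varepsilon}\big)$. This multiplies gradients by $\varepsilon$. Assumptions 3.1 and 3.2 hold provided $RJ\le n/\Lambda^2$ and $g\le\zeta/\Lambda$. Put
$$g_1=\min\{\sqrt\kappa,\zeta/\Lambda\}\ge\max\{1,\sqrt\kappa/(\Lambda\mu)\}.$$

First take $J=1$, $R=n/\Lambda^2$ and $g=g_1$. Theorem A.1 rules out every $(1,b)$-protocol with $2^b\le n/(\Lambda^4\mu)$. Every protocol is a $(1,b_w+b_c)$-protocol, which proves part 1. A protocol with $T\le\tau+1$ is a $(1,b_c)$-protocol, so in part 2 we have $T>\tau+1$.

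Next take $R=\Lambda^2R^\star$, $g=\min\{g_1,R/\kappa\}$ and $J=\lfloor n/(\Lambda^4R^\star)\rfloor$. Both $g_1R/(\Lambda\sqrt\kappa)$ and $R^2/(\Lambda\kappa^{3/2})$ are at least $2^{b_c}$. With phases of $\tau+1$ rounds, anchors depend only on earlier phases. Hence $T>(\tau+1)J$, which is trivial if $J=0$. Together with $T>\tau+1$, this gives
$$T\ge\tau\max\{1,J\}\ge\frac{\tau(1+n/R^\star)}{3\Lambda^4}.$$

Finally, every protocol is a $(T,0)$-protocol. The same argument with $b=0$ and $R=\Lambda^2\kappa$ gives $T\ge n/(\Lambda^4\kappa)$. Combining the last two bounds yields $T^\star\le4\Lambda^4T$. $\square$

### A.1. The Maze

Bounds on second derivatives below are understood as Lipschitz bounds on gradients. Fix two smooth functions with bounded first and second derivatives:

- $\psi$ is non-increasing, equals $1$ on $(-\infty,1]$ and $0$ on $[2,\infty)$, and has $|\psi'|\le2$.
- $\chi$ has $0\le\chi'\le1$, $|\chi|\le3$, and $\chi(z)=z$ on $[-2,2]$.

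Let $\alpha\le1/4$ be the small absolute constant fixed in Lemma A.3. Set $C_1=12/\alpha$ and $C_0=64+2C_1$. The constant $C_\star\ge C_0^2$ is chosen last.

**Scales.** Define $r_{K+1}=R$ and $r_\ell=(\sqrt\kappa\,r_{\ell+1})^{1/2}$, with $K\ge1$ chosen so that $r_1/\sqrt\kappa\in[C_0,C_0^2)$. Set
$$L=\lceil\log_2R\rceil,\qquad m=16KL^2,\qquad h_\ell=r_{\ell+1}+\kappa.$$
Then $r_{\ell+1}\ge C_0r_\ell$, $2^K\le L$, and $r_\ell\le h_\ell\le\min\{2r_\ell^2,2R\}$.

**Variables.** There is a position $x\in\mathbb R^{d_x}$. Each level $\ell\in[K]$ has a clock $s_\ell\in\mathbb R$ and a dial $y_\ell=(y_\ell^1,y_\ell^2)\in(\mathbb R^{d_y})^2$. We reserve $d_\xi$ further coordinates for §A.2. Take $d_y=\lfloor d/(8KL)\rfloor$ and $d_\xi=\lfloor d/(4L)\rfloor$, and give all remaining coordinates to $x$. Then
$$d_x\ge d(1-1/L),\qquad md_y\ge Ld.\tag{1}$$

**Secrets.** For $\ell\in[K]$, $\nu\in[m]$ and $i\in\{1,2\}$, draw the following independently and uniformly from balls centered at the origin:

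- *waypoints* $q_{\ell,\nu}\in\mathbb R^{d_x}$, from the ball of radius $r_{\ell+1}/4$;
- *codes* $p^i_{\ell,\nu}\in\mathbb R^{d_y}$, from the ball of radius $4h_\ell$;
- *tilts* $a^i\in\mathbb R^{d_x}$, from the ball of radius $g$.

Put $q_{\ell,0}=0$, $p^i_{\ell,0}=0$, $\bar a=(a^1+a^2)/2$ and $x^\star=\bar a+\sum_\ell q_{\ell,m}$. The maze is *good* if $|\langle a^i,q_{\ell,\nu}\rangle|\le\alpha r_{\ell+1}$ for all $i,\ell,\nu$.

**Schedule.** We define functions $\gamma_\ell(u)$, $\Gamma_\ell(u)=(\Gamma^1_\ell,\Gamma^2_\ell)$ and $\theta(u)$. They vanish for $u\le1$ and are constant for $u\ge m+1$. *Leg $\nu$* is the interval $[\nu,\nu+1]$. In each of its four quarters, one function changes along a rescaled copy of $\psi$ while the others stay fixed:

1. $\Gamma_\ell$ moves from $p_{\ell,\nu-1}$ to $p_{\ell,\nu}$.
2. $\theta$ rises from $0$ to $1$.
3. $\gamma_\ell$ moves from $q_{\ell,\nu-1}$ to $q_{\ell,\nu}$.
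4. $\theta$ returns to $0$.

Let $\sigma:\mathbb R\to[-2,m+3]$ be smooth and non-decreasing, with $\sigma(v)=v$ on $[-1,m+2]$ and $|\sigma'|,|\sigma''|\le C$. For a parameter $\lambda\in[0,1]$, write
$$v_\ell=\frac{s_\ell}{h_\ell},\quad u_\ell=\lambda\sigma(v_\ell),\quad c_\ell=\sum_{k=\ell}^K\gamma_k(u_k),\quad \rho_\ell=\|x-c_\ell\|,\quad \tilde y_\ell=y_\ell-\Gamma_\ell(u_\ell).$$
We also use $c_{K+1}=0$ and $c_0=c_1$, with the corresponding $\rho_{K+1}$ and $\rho_0$.

**Pits.** For $\ell\in[K]$, choose a non-increasing $Q_\ell$ that is constant on $[0,r_\ell]$, has slope $-4\sqrt\kappa$ on $[2r_\ell,3r_{\ell+1}]$, and vanishes on $[4r_{\ell+1},\infty)$. We can ensure $|Q_\ell'|\le4\sqrt\kappa$ and $|Q_\ell''|\le C$, so that $Q_\ell\le16r_\ell^2$. Define
$$P_\ell(v,\rho)=2h_\ell(\sigma(v)+2)\,\psi\Big(\frac\rho{2r_\ell}\Big)+Q_\ell(\rho)\Big[\psi(v+1)+\big(1-\psi(v+1)\big)\psi\Big(\frac\rho{4r_\ell}\Big)\Big].$$

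We add an innermost pit and an outer wall, both with second derivative bounded by $C$.

- $P_0(\rho)$ is non-increasing, equals $P_0(0)-\rho^2/2$ on $[0,2r_1]$, and vanishes on $[4r_1,\infty)$.
- $W(\rho)$ is non-decreasing, vanishes on $[0,R]$, and has slope $4\sqrt\kappa$ on $[2R,\infty)$.

**Losses.** The *lock* of level $k$ is the factor $1-\theta(u_k)\big(1-\psi(\|\tilde y_k\|/h_k)\big)\in[0,1]$. Let $D_\ell$ be the product of the locks of levels $k\ge\max\{\ell,1\}$. Let $V(v)=\sigma(v)+\frac12\mathrm{dist}(v,[0,m+1])^2$. With $P_\ell$ evaluated at $(v_\ell,\rho_\ell)$ and $P_0$ at $\rho_0$, set
$$\Phi^i(\lambda;s,x,y)=\underbrace{\sum_{\ell=1}^Kh_\ell V(v_\ell)+W(\|x\|)-\sum_{\ell=0}^KD_\ell P_\ell}_{\text{shared}}+\underbrace{2\sum_{\ell=1}^K\sqrt{\kappa^2+\|\tilde y^i_\ell\|^2}-\lambda A^i(x)}_{\text{private}}.$$
Here $A^i(x)=gR\,\chi\big(\langle a^i,x\rangle/(gR)\big)$ if $J>1$, and $A^i(x)=\langle a^i,x\rangle$ if $J=1$. In both cases $\|\nabla A^i\|\le g$, and $A^i(x)=\langle a^i,x\rangle$ for $\|x\|\le2R$.

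Let $\Phi=(\Phi^1+\Phi^2)/2$. At $\lambda=0$, the functions $\Phi^i$ do not depend on the secrets.

**Elementary properties.** Let $\Delta_\ell=V'(v)-\partial_vP_\ell/h_\ell$. The definitions give the following for $\ell\in[K]$.

- **(P1)** $P_\ell$ is non-negative, non-increasing in $\rho$, and constant in $\rho$ on $[0,r_\ell]$. It vanishes if $\rho\ge4r_{\ell+1}$, and also if $v\ge1$ and $\rho\ge8r_\ell$.
- **(P2)** $-\partial_\rho P_\ell\ge4\sqrt\kappa$ if $\rho\in[2r_\ell,4r_\ell]$, and also if $v\le0$ and $\rho\in[2r_\ell,3r_{\ell+1}]$.
- **(P3)** $\Delta_\ell\le-1$ if $\rho\le2r_\ell$ and $v\le m+1$. Also, $\Delta_\ell\ge1$ if $\rho\ge4r_\ell$ and $v\ge0$.

For $0\le k<\ell\le K+1$, summing the waypoint radii gives
$$\|c_k-c_\ell\|\le r_\ell/2.\tag{2}$$
This has two consequences for $\ell\in[K]$.

- **(N1)** If $\rho_\ell\ge8r_\ell$, then $P_k=0$ for all $k<\ell$.
- **(N2)** If $\rho_\ell\le8r_\ell$, then $\rho_k<r_k$ for all $k>\ell$. In particular, $\|x\|<R$.

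We will also use the fact that a non-negative differentiable function has zero gradient wherever it vanishes.

### A.2. Proof of Theorem A.1

**The chain.** Draw $J$ independent mazes $\Phi_j$, with solutions $x_j^\star$. Independently, draw a uniformly random orthonormal system $e_1,\dots,e_J$ in $\mathbb R^{d_\xi}$.

Let $U=C_2mKR$ for a large absolute constant $C_2$, and let $Z\ge U$ be fixed below. For $\xi\in\mathbb R^{d_\xi}$, put
$$z_j=\psi(\|\xi\|/Z)\,\langle e_j,\xi\rangle,\qquad \lambda_j=\psi\Big(\frac8U\,\mathrm{dist}\big(z_{<j},[U,\infty)^{j-1}\big)\Big)\,\psi\Big(\frac{8z_j}U\Big).$$
If $J=1$, we instead take $\lambda_1\equiv1$. For $J>1$, the support of $\lambda_j$ has $z_j\le U/4$ and $z_k\ge3U/4$ for all $k<j$. So the supports are disjoint.

Let $\phi$ be smooth, with $\phi(0)=0$, $-1\le\phi'\le0$ and $|\phi''|\le C$. We require $\phi'=0$ on $[-1,1]\cup[U+1,\infty)$ and $\phi'=-1$ on $(-\infty,-2]\cup[2,U]$. Suppressing the arguments $(s,x,y)$, define
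$$\begin{aligned}F^i={}&\Phi^i(0)+\sum_{j=1}^J\big[\Phi^i_j(\lambda_j)-\Phi^i(0)\big]+\sum_{j=1}^J\phi(z_j)\\&-\sum_{j=1}^J\underbrace{\lambda_j\,\chi(z_j)\,\psi\big(\|x-x_j^\star\|/C_1\big)}_{\text{gate }j}+\tfrac12\big(\|\xi\|-Z/2\big)_+^2.\end{aligned}$$

**Regularity.** As functions of $\xi$, the weights satisfy $\|\nabla\lambda_j\|\le C/U$ and $\|\nabla^2\lambda_j\|\le C/U^2$. By Lemma A.2 and disjointness, the $\xi$-gradient of all terms but the last has norm at most $Y=C(\sqrt J+mK^2R)$, uniformly in $Z\ge U$. Fix $Z=8(Y+1)U$.

The Hessian of $\sum_j\phi(z_j)$ is at most $C+C\sqrt J/Z\le C$. The gates and the last term are also $C$-smooth. Hence, by Lemma A.2, $F^i$ is $CmK^3$-smooth, and $\nabla F^i-\nabla F$ is bounded by $CKg$ and is $(CK/\kappa)$-Lipschitz.

The value of $\Phi_j(\lambda)$ at the origin depends on neither $j$ nor $\lambda$. So if all mazes are good, Lemma A.3 gives $F(0)-\inf F\le CJU$.

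**No early stationary points.** Suppose all mazes are good. We claim that
$$z_J<U\quad\Longrightarrow\quad\|\nabla F\|>\alpha/2.\tag{3}$$

Assume instead that $\|\nabla F\|\le\alpha/2$, and let $j$ be the first index with $z_j<U$. We must have $(\|\xi\|-Z/2)_+\le Y+1$. Hence $\|\xi\|<Z$, and locally $z_k=\langle e_k,\xi\rangle$ for all $k$. The derivative of $F$ along $e_j$ has three parts.

First, the last term of $F$ contributes at most $2(Y+1)U/Z=1/4$.

Second, at most one $\lambda_k$ has the current point in its support. The gate's $x$-gradient is at most $6/C_1=\alpha/2$, so Lemma A.3 applies to $\Phi_k(\lambda_k)$. The variation of $\lambda_k$ therefore contributes at most $(C/U)(CmKR+3)$. This is at most $1/4$ for large $C_2$.

The third part is
$$\phi'(z_j)-\lambda_j\,\chi'(z_j)\,\psi\big(\|x-x_j^\star\|/C_1\big).$$
If $|z_j|\ge2$, it is at most $-1$. If $|z_j|<2$, then $\lambda_j=1$, and Lemma A.3 gives $\|x-x_j^\star\|\le\alpha$. So it is again at most $-1$.

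The derivative along $e_j$ is thus at most $-1/2$. This contradiction proves (3).

**The truncated run.** Fix the seed. In phase $j$, answer all queries using the function obtained from $F^i$ by setting $z_j=\dots=z_J=0$ and deleting gate $j$. This function depends only on $e_1,\dots,e_{j-1}$ and mazes $1,\dots,j$. The same is then true of the transcript through phase $j$.

We bound three bad events. For the first two we use the following cap bound (Ball, 1997, Lemma 2.2). If $e$ is uniform on the unit sphere of $\mathbb R^k$ and $\|v\|\le1$, then $\Pr(|\langle e,v\rangle|\ge t)\le2e^{-kt^2/2}$.

*(a) Some maze is not good.* This has probability at most $4JKm\exp(-8\alpha^2d_x/g^2)$, and $g^2\le R$.

*(b) A query in some phase $j$ has $|z_k|\ge1$ for some $k\ge j$, or the output has $|z_J|\ge1$.* Condition on the mazes and on $e_1,\dots,e_{j-1}$. Then the query is fixed, and $e_k$ is uniform on a sphere of dimension at least $d_\xi-J$. Also $\|\psi(\|\xi\|/Z)\xi\|\le2Z$. The output is treated in the same way with $j=J$. So this event has probability at most
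$$2J(TSH+1)\exp\big(-(d_\xi-J)/(8Z^2)\big).$$

*(c) A query in some phase $j$ has $\|x-x_j^\star\|\le2C_1$.* Condition on $e_1,\dots,e_{j-1}$ and mazes $1,\dots,j-1$. This fixes all replies from earlier phases and leaves maze $j$ with its prior distribution. For each of its $2^{bd}$ possible messages, a participant is then a deterministic $H$-query algorithm for $\Phi^i_j$.

Lemma A.5 applies with
$$\varrho=\frac{4C_164^Kr_1}{gR}\le\frac{4C_1C_0^2L^6\sqrt\kappa}{gR}\le2^{-b-2},$$
where the last step holds for large $C_\star$. Since $\varrho\ge1/R$, (1) gives $\varrho^{d_x}\le(2\varrho)^d\le2^{-bd-d}$. A union bound over participants and messages bounds the probability by $TS(5KH)^{2Km+1}2^{-d}$.

**Conclusion.** We have $Z\le R^2\sqrt J\,\mathrm{polylog}(R)$. So the assumption on $d$ makes the three probabilities sum to at most $1/4$.

Outside (b) and (c), the true and truncated losses agree near every query. By induction over the queries, the two runs coincide. Outside (a) as well, (3) shows that the output has $\|\nabla F\|>\alpha/2$.

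Averaging over the seed, some good instance makes this happen with probability at least $3/4$. Multiply its losses by $2/\alpha$. All the stated bounds then hold for large $C_\star$, because $mK^3\le16L^6$. $\square$

### A.3. Technical Lemmata

The first lemma bounds the derivatives of a maze whose parameter varies slowly.

**Lemma A.2.** *Let $\lambda(\xi)\in[0,1]$ satisfy $\|\nabla\lambda\|\le C/U$ and $\|\nabla^2\lambda\|\le C/U^2$, where $U\ge mR$. If $J=1$, let $\lambda\equiv1$. Then, as a function of $(\xi,s,x,y)$:*

- *the shared part of $\Phi^i$ has Hessian at most $CmK^3$ and $\xi$-gradient at most $CmK^2R$;*
- *the private part has gradient at most $CKg$ and Hessian at most $CK/\kappa$.*

*Proof.* Since $h_k\le2R$, the first and second derivatives of $u_k$ are at most $C/h_k$ and $C/h_k^2$. So those of $\gamma_k(u_k)$ and $\Gamma_k(u_k)$ are at most $C$ and $C/h_k$.

Write $r=r_{\max\{\ell,1\}}$. Every level $k$ that appears in $c_\ell$ or $D_\ell$ has $h_k\ge r$. This gives the following bounds.

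| Function | Size | First derivative | Second derivative |
|---|---|---|---|
| $x-c_\ell$ | – | $CK$ | $CK/r$ |
| $D_\ell$ | $1$ | $CK/r$ | $CK^2/r^2$ |
| $P_\ell$, as a function of $(s_\ell,x-c_\ell)$ | $Cmr^2$ | $Cmr$ | $Cm$ |

By the chain and product rules, $D_\ell P_\ell$ has gradient at most $CmKr$ and Hessian at most $CmK^2$. The other shared terms are $C$-smooth and do not depend on $\xi$. Summing over $\ell$ proves the first claim.

Each square root has gradient at most $C$ and Hessian at most $C/\kappa+C/h_\ell\le C/\kappa$. If $J>1$, then $|A^i|\le3gR$, so $\lambda A^i$ has gradient at most $Cg$ and Hessian at most $Cg/R\le C/\kappa$. If $J=1$, it is linear with gradient at most $g$. $\square$

The next lemma shows that a good maze has no spurious approximate stationary points.

**Lemma A.3.** *There is an absolute $\alpha>0$ such that the following holds for every good maze and every $\lambda\in[0,1]$. At any point with $\|\nabla_{s,x,y}\Phi\|\le\alpha$, we have $|\partial_\lambda\Phi|\le CmKR$. If $\lambda=1$, such a point also has $\|x-x^\star\|\le\alpha$. Moreover, $\Phi(\lambda;0)-\inf\Phi(\lambda;\cdot)\le CmKR$.*

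*Proof.* Consider such a point.

**The locks are open.** Since $P_k\ge0$ and $\psi'\le0$, the gradient $\nabla_{y^i_\ell}\Phi$ equals $\tilde y^i_\ell$ times a scalar that is at least $(\kappa^2+\|\tilde y^i_\ell\|^2)^{-1/2}$. As $\alpha\le1/4$, we get $\|\tilde y^i_\ell\|\le\kappa/\sqrt{15}$, and so $\|\tilde y_\ell\|<h_\ell$. Thus every $D_\ell$ equals $1$ near the point.

**The schedule has little effect.** Treat $u_\ell$ as an independent variable, and let $X_\ell=-\sum_{k\le\ell}\nabla_xP_k$. Then
$$\partial_{u_\ell}\Phi=-\langle\gamma_\ell',X_\ell\rangle-\langle\Gamma_\ell',\nabla_{y_\ell}\Phi\rangle.$$

Suppose $\gamma'_\ell\ne0$. Then $u_\ell>1$, and so $v_\ell>1$. If $\rho_\ell\ge8r_\ell$, then $X_\ell=0$ by (P1) and (N1). Otherwise, (N2) gives $X_\ell=\nabla_x\Phi+\lambda\bar a$.

We have $\|\gamma_\ell'\|,\|\Gamma_\ell'\|\le Ch_\ell$, and goodness gives $|\langle\gamma'_\ell,\bar a\rangle|\le C\alpha h_\ell$. In all cases, therefore,
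$$|\partial_{u_\ell}\Phi|\le C\alpha h_\ell,\tag{4}$$
with $C$ independent of $\alpha$. Now $\partial_{s_\ell}\Phi=\Delta_\ell+\lambda\sigma'(v_\ell)\,\partial_{u_\ell}\Phi/h_\ell$. We fix $\alpha$ small enough that this forces $|\Delta_\ell|<1$.

**The point lies in every pit.** Suppose $\rho_\ell\ge2r_\ell$ for some $\ell\in[K+1]$, and take the largest such $\ell$.

If $\ell=K+1$, the wall has radial slope $4\sqrt\kappa$. Otherwise, maximality and (2) give $\rho_\ell\le3r_{\ell+1}$. By (P3), either $\rho_\ell<4r_\ell$ or $v_\ell<0$. By (P2), the term $-P_\ell$ then has radial slope at least $4\sqrt\kappa$.

Every other pit, and the wall, contributes a non-negative multiple of $x-c_k$ to $\nabla_x\Phi$. If that multiple is non-zero, then $\langle x-c_k,x-c_\ell\rangle\ge0$. For $k<\ell$ this follows from (2) and $\rho_\ell\ge2r_\ell$. For $k>\ell$ it follows from (2) and $\rho_k\ge r_k$.

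So the derivative of $\Phi$ along $(x-c_\ell)/\rho_\ell$ is at least $4\sqrt\kappa-g>\alpha$, a contradiction.

**Locating the point.** We now have $\rho_\ell<2r_\ell$ for all $\ell\ge1$, and (P3) gives $v_\ell>m+1$. By (N2),
$$\nabla_x\Phi=(1+t)(x-c_1)-\lambda\bar a,$$
where $t\ge0$ comes from $P_1$ and vanishes if $\rho_1\le r_1$. Hence $\rho_1\le g+\alpha<r_1$, so $t=0$ and $\|x-c_1-\lambda\bar a\|\le\alpha$. For $\lambda=1$, every $u_\ell\ge m+1$, so $c_1+\bar a=x^\star$.

By goodness, $|\langle\bar a,x\rangle|\le\alpha\sum_\ell r_{\ell+1}+g(g+\alpha)\le CR$. Together with (4), this gives
$$|\partial_\lambda\Phi|=\Big|\sum_\ell\sigma(v_\ell)\,\partial_{u_\ell}\Phi-\langle\bar a,x\rangle\Big|\le CmKR.$$

**The gap.** The function $\Phi(\lambda;\cdot)$ is coercive, so its minimum is attained at a point of the kind just described. Let $\bar Q=P_0(0)+\sum_\ell Q_\ell(0)$. At the minimizer, $\Phi\ge-\bar Q-2(m+5)\sum_\ell h_\ell-CR$. At the origin, $\Phi\le-\bar Q+2K\kappa$. The difference is at most $CmKR$. $\square$

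We next show that the costs of guessing independent secrets multiply.

Consider a deterministic procedure with access to $n_s$ independent random vectors, all initially *hidden*. At each step it either *opens* a vector or runs a *test*, based on the vectors opened so far and on earlier outcomes. A test names a non-empty set of hidden vectors, an event that depends only on them, and a positive *weight* that is at least the prior probability of that event. If the event holds, the test succeeds and the named vectors are opened.

**Lemma A.4.** *Suppose at most $n_t$ tests are run. For $\pi>0$, the probability that the weights of the successful tests have product at most $\pi$ is at most $(n_t+1)^{n_s}\pi$.*

*Proof.* At most $n_s$ tests succeed, so the set $I\subseteq[n_t]$ of their indices takes at most $(n_t+1)^{n_s}$ values.

Fix $I$. Run a modified procedure that declares exactly the tests in $I$ successful, without checking any event. In this run, the hidden vectors keep their prior distribution given the past. Consider the product of $\mathbb 1[\text{event}]/\text{weight}$ over the tests in $I$ that are run. Each factor has conditional mean at most $1$ and is determined once its vectors are opened. So the product has mean at most $1$.

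Suppose the true run has success set $I$ and weight product at most $\pi$. Then the two runs coincide, and the product above is at least $1/\pi$. Markov's inequality and a union bound over $I$ finish the proof. $\square$

Finally, we apply this to a single client in a maze.

**Lemma A.5.** *Fix $i\in\{1,2\}$. Let a deterministic algorithm make $H$ adaptive queries $(\lambda,s,x,y)$, each returning the value and all first partial derivatives of $\Phi^i$. The probability that some query has $\|x-x^\star\|\le2C_1$ is at most $(5KH)^{2Km+1}\varrho^{d_x}$, where $\varrho=4C_164^Kr_1/(gR)$.*

*Proof.* Condition on $a^i$ and the codes $p^i$, which determine the private part. Let $o$ be the other type. The $2Km+1$ hidden vectors are $a^o$, the codes $p^o$, and the waypoints. We regard $q_{\ell,0}=0$ as open.

**Answering a query.** Only the terms $D_\ell P_\ell$ are unknown. Process the levels $\ell=K,\dots,1$ in order, maintaining $c_{\ell+1}$ and its first derivatives. If $u_\ell\le1$, this level involves no secret, and we pass to the next. Otherwise $v_\ell>1$, and we do the following.

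1. Suppose $\theta(u_\ell)>0$ and the code $p^o_{\ell,\nu}$ of the current leg is hidden. Test $\|y^o_\ell-p^o_{\ell,\nu}\|\le2h_\ell$, with weight $2^{-d_y}$. On failure, the lock locally equals $1-\theta(u_\ell)$.
2. The lock and its gradient are now known. If the lock is $0$, all terms of index at most $\ell$ vanish, and we stop.
3. The value and derivative of $\gamma_\ell$ at $u_\ell$ involve one waypoint, or two if $u_\ell$ is interior to a third quarter. If one involved waypoint is open, open the other as well.
4. If no involved waypoint is open, run the *position test* $\|x-c_{\ell+1}-\gamma_\ell(u_\ell)\|\le8r_\ell$. Some involved waypoint has coefficient at least $1/2$, so $(64r_\ell/r_{\ell+1})^{d_x}$ is a valid weight. On failure, all terms of index at most $\ell$ vanish by (P1) and (N1), and we stop.

This determines the exact answer.

**Checking for a hit.** After each query, go through $\ell=K,\dots,1$ again. If $q_{\ell,m}$ is hidden, run the position test $\|x-\sum_{k\ge\ell}q_{k,m}\|\le8r_\ell$, with the same weight as before. A failure ends the check. It rules out a hit, because
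$$\Big\|x^\star-\sum_{k\ge\ell}q_{k,m}\Big\|\le r_\ell/2+g\le r_\ell\quad\text{and}\quad 2C_1\le r_\ell.$$
If no test fails, test $\|x-x^\star\|\le2C_1$. This involves only $a^o$ and has weight $(4C_1/g)^{d_x}$. We halt if it succeeds. In total, at most $(3K+1)H$ tests are run.

**The cost of a hit.** When the last test succeeds, every $q_{\ell,m}$ is open. Suppose no position test has succeeded at level $\ell$. Then the waypoints of that level were opened in order by step 3, one in each leg. Each opening took place with $\theta=1$ and a non-zero lock, so that leg's code was open. Hence $m$ code tests succeeded at this level.

By (1), $2^{-md_y}\le R^{-d}\le(64r_\ell/r_{\ell+1})^{d_x}$. All code and position weights are at most $1$. So in either case, level $\ell$ contributes a factor of at most $(64r_\ell/r_{\ell+1})^{d_x}$ to the weight product. The whole product is at most
$$\Big(\frac{4C_1}g\Big)^{d_x}\prod_{\ell=1}^K\Big(\frac{64r_\ell}{r_{\ell+1}}\Big)^{d_x}=\varrho^{d_x}.$$
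Lemma A.4 concludes the proof. $\square$

## B. Proof of Theorem 3.4

Rescale so that $\beta=\varepsilon=1$. Then $M=n$, $\delta=1/\kappa$ and $G=\zeta$. Run Algorithm 1 for at most $65n/\kappa$ iterations.

**Cohort accuracy.** The mean of $S$ independent centered vectors of norm at most $\zeta$ has norm at least $t$ with probability at most $2e^{-St^2/(2\zeta^2)}$ (Pinelis, 1994, Theorem 3.5). So with probability at least $1/2$, every cohort mean is within $1/32$ of $\nabla f(w_k)$. Under full participation this always holds. We work on this event, where $\|\tilde g_k-\nabla f(w_k)\|\le1/16$.

**Descent.** In step 2, the displacement has length at most $\frac{33}{64}\sqrt\kappa$. Its component along $-\tilde g_k$ is at least $\frac{31}{64}\sqrt\kappa$. By smoothness, $f$ decreases by at least
$$\kappa\Big(\tfrac{31}{64}-\tfrac1{16}\cdot\tfrac{33}{64}-\tfrac12\big(\tfrac{33}{64}\big)^2\Big)\ge\kappa/4.$$

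In step 3, all visited points are within $\kappa/4$ of $w_k$. Assumption 3.2 therefore gives $\|v(x)-\nabla f(x)\|\le\frac14+\frac1{16}=\frac5{16}$. A point that is output thus has $\|\nabla f\|\le\frac{15}{16}$. If no point is output, each step lowers $f$ by at least $\frac18\cdot\frac5{16}-\frac1{128}=\frac1{32}$, for a total of at least $\kappa/32$.

In step 4, $\langle v(x),w_{k+1}-x\rangle\le0$ and $\|w_{k+1}-x\|\le2\eta$. So rounding raises $f$ by at most $\frac58\eta+2\eta^2\le\kappa/64$.

Every iteration that produces no output thus lowers $f$ by at least $\kappa/64$ and moves the model by at most $\kappa$. Hence a point is output within $65n/\kappa$ iterations, and $\|w_k\|\le64n$ throughout.

**Labels.** In an $\eta'$-separated set, a ball of radius $2t$ contains at most $(1+4t/\eta')^d$ points, by comparing volumes. Greedy coloring with this many labels gives distinct labels to any two points within distance $2t$. A point is then determined by its label together with any *hint*, meaning a vector within distance $t$ of it. The sender does not need to know the hint.

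**Anchors.** Group the iterations into epochs of length $E$. The PS publishes a new anchor before the first averaging round of each epoch, and again before the first local round. Each time, it then waits $\tau$ rounds.

The anchor contains the label of the current $w_k$, with hint $0$ and radius $64n$. Before a local round it also contains the label of $\tilde g_k$. For this label there are two hints: $0$ is within $\sqrt\kappa$, and $\nabla f_i(w_k)$ is within $\zeta+\frac1{16}$. With $g_0=\min\{\sqrt\kappa,\zeta\}$, the anchor costs
$$\log_2(n/\sqrt\kappa)+\log_2g_0+O(1)=\log_2(n/\mu)+O(1)$$
bits per coordinate. This includes a header giving the type of round.

**Corrections.** If $E=1$, no correction is needed. Otherwise, consider any other round of an epoch, and let $w_j$ be the model in the current anchor. The correction contains a header and the label of $w_k$, with hint $w_j$ and radius $E\kappa$.

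In a local round it also contains the label of $\tilde g_k$. The anchor then holds $\tilde g_j$, so the client has a third hint:
$$\big\|\tilde g_j+\nabla f_i(w_k)-\nabla f_i(w_j)-\tilde g_k\big\|\le\tfrac18+\|w_k-w_j\|/\kappa\le E.$$
Using the hint with the smallest guaranteed radius, the correction costs $\log_2\big(E\sqrt\kappa\min\{g_0,E\}\big)+O(1)$ bits per coordinate. It fits the budget whenever
$$E\kappa\le\max\{2^{b_c}\mu,\ 2^{b_c/2}\kappa^{3/4}\}/C.$$
So we may take $E=\max\{1,\lfloor R^\star/(C\kappa)\rfloor\}$.

**Counting rounds.** A client makes at most $\lceil\kappa\rceil+2$ queries. Each iteration uses at most two active rounds, and each epoch has at most two waits. Therefore
$$T\le\frac{130n}\kappa+2\tau\Big\lceil\frac{65n}{E\kappa}\Big\rceil\le CT^\star.\qquad\square$$

## C. Future Work

Four questions remain open. **(1)** Our budgets are hard caps, and the lower bounds do not cover budgets averaged over clients or rounds. **(2)** The matching protocol uses exact local gradients, so the optimal dependence on gradient noise is not determined here. **(3)** We have not optimized the polylogarithmic factors or the required dimension. **(4)** A practical version of Algorithm 1 would need efficiently decodable codes in place of the nets and labels.
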